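\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spn}{\operatorname{span}}

\title{The cost of selective single-input control\\ of a quantum symmetric rotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric rotor driven by one $z$-polarized field splits into invariant sectors $(k,m)$. Chambrion and Pozzoli proved that those with $|k|\le m$ are simultaneously approximately controllable. We determine the least pulse area that excites the transition $j\to j+1$ in one of these sectors and in no other. At fixed accuracy it equals $m\log\frac{j-|k|+1}{m-|k|+1}+O(j+1)$, and it is always at least of order $j$. The average sector costs order $j$, while the worst one costs $j\log j-j\log\log j+O(j)$. The lower bound holds for all integrable controls, and the upper bound is achieved in operator norm. For amplitude bounds below a threshold depending on $j$, we also obtain the minimal time up to an absolute factor.
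\end{abstract}

\section{Introduction}

\subsection{Physical model}
The rotational state of a rigid symmetric molecule is a unit vector of $L^2({\rm SO}(3))$. Suppose that its dipole $\delta>0$ lies along the symmetry axis, and that a real field $u(t)$ is applied along the $z$-axis. Calling $\beta$ the angle between these axes, the state obeys
\begin{equation}\label{eq:top}
\ii\dot\psi=(H_{\rm rot}-\delta\,u(t)B)\psi,\qquad B=\cos\beta .
\end{equation}
We write $\Upsilon^u_t$ for the propagator of a control $u\in L^1([0,T],\mathbf R)$.

The normalized Wigner functions $D_l^{s}$, with $s=(k,m)\in\mathbf Z^2$ and $l\ge\max\{|k|,|m|\}$, form an orthonormal eigenbasis of $H_{\rm rot}$. The eigenvalues are $Al(l+1)-(A-A')k^2$, where $A,A'>0$ are the rotational constants. With suitable sign conventions \cite{GC},
\begin{equation}\label{eq:coeff}
BD_l^s=b_lD^s_{l-1}+z_lD_l^s+b_{l+1}D^s_{l+1},\qquad
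z_l=\frac{km}{l(l+1)},\qquad
b_l=\frac{\sqrt{(l^2-k^2)(l^2-m^2)}}{l\sqrt{4l^2-1}},
\end{equation}
where $z_0=b_0=0$. Each \emph{sector} $\cH_s=\overline{\spn}\{D_l^s\}_l$ is thus an invariant ladder of levels. Set
\[
\cN=\{(k,m)\in\mathbf Z^2:|k|\le m\},\qquad \cH=\bigoplus_{s\in\cN}\cH_s .
\]

Chambrion and Pozzoli \cite{CP} showed that every sector copies, up to a phase, the dynamics of a sector in $\cN$, and that the sectors in $\cN$ are simultaneously approximately controllable. The frequency of the transition $j\to j+1$ is the same in all sectors, and they split it by adding a constant shift to $u$. They simulate the excitation of one sublevel of $j=1$, and leave open how to choose the parameters so as to minimize the time. Here we ask how much field such a selective excitation needs, whatever the method.

\subsection{Contribution and main results}
Fix a target sector $s=(k,m)\in\cN$ and a level $j\ge m$. For $s'=(k',m')\in\cN$ with $m'\le j$, let $a_{s'}=|\langle D^{s'}_{j+1},\Upsilon_T^uD_j^{s'}\rangle|$.

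\begin{definition}
A control $u\in L^1([0,T],\mathbf R)$ is \emph{$(j,s)$-selective} if $a_s\ge 2/3$ and $a_{s'}\le1/3$ for every other $s'\in\cN$ with $m'\le j$. The \emph{area} of $u$ is $\cA(u)=\delta\int_0^T|u|$. The infimum of the areas of $(j,s)$-selective controls, $T$ being free, is denoted by $\cA^*(j,s)$.
\end{definition}

Let $G$ be the unitary operator on $\cH$ that sends $D_j^s$ to $D_{j+1}^s$, sends $D^s_{j+1}$ to $-D^s_j$, and fixes all other basis vectors. Set
\[
\Gamma=\Gamma(j,s)=m\log\frac{j-|k|+1}{m-|k|+1}.
\]
Throughout the paper, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. Their values may change from line to line.

\begin{theorem}\label{thm:main}
Let $s=(k,m)\in\cN$ and $j\ge m$.
\begin{itemize}
\item[(i)] Every $(j,s)$-selective control satisfies
\[
\cA(u)\ge\max\Big\{\frac{j+1}{72},\ \Gamma-5(m+1)\Big\}.
\]
\item[(ii)] For every $\epsilon\in(0,1/3]$ there exist $T>0$ and $u\in L^1([0,T],\mathbf R)$ such that
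\[
\|e^{\ii TH_{\rm rot}}\Upsilon^u_T-G\|_{\mathcal L(\cH)}\le\epsilon,
\qquad
\cA(u)\le\Gamma+C(j+1)\log^2(1/\epsilon).
\]
\end{itemize}
In particular $\cA^*(j,s)=\Gamma+O(j+1)$, and $c\Lambda\le\cA^*(j,s)\le C\Lambda$ with $\Lambda=j+1+\Gamma$.
\end{theorem}

Statement (i) assumes only a contrast between populations. Statement (ii) prescribes the whole propagator, phases included, in infinitely many sectors. The two agree up to $O(j+1)$ at any fixed accuracy.

\begin{corollary}\label{cor:worst}
Among the $(j+1)^2$ sectors $s\in\cN$ with $m\le j$, the mean of $\cA^*(j,s)$ lies between $c(j+1)$ and $C(j+1)$, whereas
\[
\max_s\cA^*(j,s)=j\log j-j\log\log j+O(j)\qquad(j\to\infty).
\]
\end{corollary}

For bounded fields we obtain the following estimates of the time.

\begin{proposition}\label{prop:time}
Let $U>0$. Every $(j,s)$-selective control with $|u|\le U$ has duration $T\ge c\Lambda/(\delta U)$. If $\delta U\le cA/\Lambda$, there is such a control with $T\le C\Lambda/(\delta U)$.
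\end{proposition}

The origin of the logarithm is easiest to see for $k=m$ and $j=2m$. Without selectivity this transfer needs only a bounded area. However, the coefficients of the sectors $(m,m)$ and $(m-1,m+1)$ at level $m+h$ differ only by about $1/(mh)$. The cheapest way to tell the two apart is to bring the molecule to the bottom of its ladder and back. At level $m+h$ the state moves by at most about $2h/m$ levels per unit area, so the round trip costs about $m\log m$. The next result quantifies the price of avoiding this descent.

\begin{proposition}\label{prop:narrow}
Let $|k|=m<j$ and $h\ge1$, and let $u$ be $(j,s)$-selective. Suppose that the projection of $\Upsilon_t^uD_j^s$ on the levels $l<m+h$ has norm at most $\nu$ for all $t\in[0,T]$. Then
\[
\cA(u)\ge\frac{m+1}{72\,(\nu+1/h)} .
\]
For instance, $j=2m$, $h=\lceil m/2\rceil$ and $\nu=1/j$ give $\cA(u)\ge j^2/720$.
\end{proposition}

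\subsection{A brief survey of the literature}
The control of molecular rotation is reviewed in \cite{KLS}. The symmetric rotor was studied with three fields in \cite{BPS} and with one field in \cite{CP}. These works decide which transfers are possible, and do not estimate their optimal cost.

\subsubsection{Estimates of the size of controls}
A general lower bound on the $L^1$ norm appears in \cite{CMSB}. For a transition in a non-resonant chain of connectedness, with matrix element $b$, the upper bound $5\pi/(4|b|)$ is proved in \cite[Proposition 2.8]{BCCS}. The optimal $L^1$ norm for the first transition of a planar rotor is computed in \cite{BCC1}, and the growth of energy is bounded in terms of the $L^1$ norm in \cite{BCC2}. Here the transition is resonant with its copies in the other sectors. After a shift $u=\mu+v$, non-resonant estimates concern $v$ alone, whereas $\cA(u)$ counts the whole field.

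Time bounds for finite-dimensional systems with degenerate gaps were recently given in \cite{Ch26}. Small-time controllability results such as \cite{BP} allow arbitrarily large controls, so they address a different question.

\subsubsection{Selective excitation and borrowed tools}
Selecting two-level systems through their parameters is a classical theme of ensemble control \cite{LK,AGS}. We use the composite pulses of Low, Yoder and Chuang \cite{LYC}, in the form given in \cite{GSLW}. We also use averaging \cite{Ch12}, the spin echo, and factorization into adjacent rotations \cite{SGRR}. Forming the conjunction of two tests by a group commutator is Barrington's device \cite{Ba}, and the contraction of errors by commutators comes from the Solovay--Kitaev theorem \cite{DN}. The lower bound combines the hybrid argument of quantum query complexity \cite{FG} with weighted estimates of Combes--Thomas type \cite{CT}.

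\subsubsection{Novelty of the contribution}
To our knowledge, the cost of selectivity had not been determined for this system, even in order of magnitude. The new points are the superlinear obstruction, a gate of area $O(m+1)$ at fixed accuracy that isolates one sector from all the others, and a transport along the ladder that matches the constant of the obstruction.

\subsection{Content of the paper}
Section \ref{sec:lower} contains the lower bounds. In Section \ref{sec:upper} we construct the controls and deduce Corollary \ref{cor:worst} and Proposition \ref{prop:time}.

\section{Lower bounds: a comparison of neighbouring sectors}\label{sec:lower}

\subsection{Interaction picture}
Replacing $t$ by $2At$ and $u$ by $\delta u/(2A)$ preserves the area, so we assume $A=1/2$ and $\delta=1$. Then $W(t)=e^{\ii tH_{\rm rot}}\Upsilon^u_t$ solves
\begin{equation}\label{eq:int}
\dot W=\ii u(t)B(t)W,\qquad B(t)=e^{\ii tH_{\rm rot}}Be^{-\ii tH_{\rm rot}} .
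\end{equation}
We write $V_{s'}$ for the restriction of an operator $V$ to $\cH_{s'}$, and $e_l$ for the basis vector of level $l$ in any sector. The coefficients $b_l,z_l$ refer to the target $s$, and $b_l',z_l'$ to another sector $s'$. The operator $B_s(t)$ is tri-diagonal, with diagonal $z_l$ and $\langle e_l,B_s(t)e_{l-1}\rangle=e^{\ii lt}b_l$. In particular $B(t)$ is $2\pi$-periodic. It is strongly continuous and $\|B(t)\|\le1$.

We set
\[
p=m-|k|+1\in[1,m+1],\qquad n=j-m,\qquad\text{so that}\quad \Gamma=m\log\frac{n+p}{p}.
\]
For $l=m+h$ with $h\ge1$, let $P_l=(l+|k|)(l+m)$ and $Q_l=(l-|k|)(l-m)=h(h+p-1)$. The numerator of $b_l$ is $\sqrt{P_lQ_l}$, and $l^2\le P_l\le 4l^2-1$. Hence
\begin{equation}\label{eq:b}
\frac{\sqrt{Q_l}}{2l}\le b_l\le\frac{\sqrt{Q_l}}{l}\le 1,
\qquad h\max\{h,p\}\le Q_l\le(l-|k|)^2 .
\end{equation}
If $m'=m$, we also have
\begin{equation}\label{eq:samem}
|b_l-b_l'|=\frac{\sqrt{l^2-m^2}}{l\sqrt{4l^2-1}}\,\Big|\sqrt{l^2-k^2}-\sqrt{l^2-k'^2}\Big| .
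\end{equation}

\subsection{A comparison test}
A sequence $g=(g_l)_{l\ge m}$ is identified with a diagonal operator on $\cH_s$.

\begin{lemma}\label{lem:weight}
Let $g$ be positive and bounded, with $b_l\sinh|\log(g_l/g_{l-1})|\le\lambda/2$ for all $l>m$. Every solution of $\dot\psi=\ii uB_s(t)\psi$ satisfies, for all $t,t'$,
\[
\|g\psi(t)\|\le\exp\Big(\lambda\Big|\int_{t'}^t|u|\,\Big|\Big)\|g\psi(t')\|.
\]
\end{lemma}
\begin{proof}
Since $|g_l^2-g_{l-1}^2|=2g_lg_{l-1}\sinh|\log(g_l/g_{l-1})|$, we have
\[
\Big|\frac{d}{dt}\|g\psi\|^2\Big|=|u|\,|\langle\psi,[g^2,B_s(t)]\psi\rangle|
\le2|u|\sum_{l>m}b_l|g_l^2-g_{l-1}^2||\psi_l||\psi_{l-1}|\le2\lambda|u|\,\|g\psi\|^2 .
\]
Gr\"onwall's lemma applies in both time directions.
\end{proof}

Let $s'\ne s$ satisfy $m\le m'\le\min\{m+1,j\}$. We regard $\cH_{s'}$ as a subspace of $\cH_s$ by identifying equal levels. If $m'=m+1$, we extend $B_{s'}(t)$ to $\cH_s$ by setting $z_m'=z_m$ and $b'_{m+1}=0$. The latter value agrees with \eqref{eq:coeff}.

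\begin{lemma}\label{lem:compare}
Let $\kappa$ be a nonincreasing sequence with $|z_l-z_l'|\le\kappa_l$ for $l\ge m$ and $|b_l-b_l'|\le\kappa_l$ for $l>m$. Let $\psi,\chi$ be the solutions in $\cH_s$ with $\psi(0)=e_j$ and $\chi(T)=e_{j+1}$. If $u$ is $(j,s)$-selective, then for every $t_0\in[0,T]$,
\begin{equation}\label{eq:test}
\frac19\le\int_0^{t_0}|u|\,\|\kappa\psi\|\,dt+\int_{t_0}^T|u|\,\|\kappa\chi\|\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi',\chi'$ be the corresponding solutions for $s'$. By unitarity $a_s=|\langle\chi(t_0),\psi(t_0)\rangle|$, and likewise for $a_{s'}$. Thus
\[
\tfrac13\le a_s-a_{s'}\le\|\psi(t_0)-\psi'(t_0)\|+\|\chi(t_0)-\chi'(t_0)\| .
\]
Estimating the three diagonals separately gives $\|(B_s(t)-B_{s'}(t))v\|\le3\|\kappa v\|$. Now apply Duhamel's formula to $\psi-\psi'$ on $[0,t_0]$ and to $\chi-\chi'$ on $[t_0,T]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}
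Write $\cA=\cA(u)$.

\medskip\noindent\textbf{Step 1: the linear bound.}
If $j=0$, then $2/3\le a_s\le\|W(T)-I\|\le\cA$. Let $j\ge1$. If $m\ge1$, choose $s'=(k',m)\in\cN$ with $|k'-k|=1$. Then $|z_l-z_l'|\le1/(l+1)$, and \eqref{eq:samem} gives
\[
|b_l-b_l'|\le\frac{|k^2-k'^2|}{2l\sqrt{4l^2-1}}\le\frac1{2l}.
\]
If $m=0$, choose $s'=(0,1)$. Then $z_l=z_l'=0$ and $|b_l-b'_l|\le(4l^2-1)^{-1/2}$. In both cases Lemma \ref{lem:compare} applies with $\kappa_l=2/(l+1)$.

Let $g_l=e^{j/2-l}$. Since $\frac{j+1}{l+1}\le2+2\max\{j/2-l,0\}$, we have $\kappa_l\le4(1+g_l)/(j+1)$. Lemma \ref{lem:weight} applies to $g$ with $\lambda=3$. If $\cA\le j/6$, it gives $\|g\psi(t)\|\le1$, and \eqref{eq:test} with $t_0=T$ yields $1/9\le8\cA/(j+1)$. If $\cA>j/6$, the bound $\cA\ge(j+1)/72$ is immediate.

\medskip\noindent\textbf{Step 2: a nearly identical sector.}
We may assume $j>m$, since otherwise $\Gamma=0$. Take
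\[
s'=(k-1,m+1)\ \text{ if }k\ge0,\qquad s'=(k+1,m+1)\ \text{ if }k<0 .
\]
A direct computation gives
\[
|km-k'm'|=p,\qquad (l^2-k'^2)(l^2-m'^2)=(P_l-p)(Q_l-p).
\]
For $l>m$ we have $P_l\ge Q_l\ge p$, so $b_l(1-p/Q_l)\le b_l'\le b_l$. By \eqref{eq:b},
\[
|b_l-b_l'|\le\frac{p}{(m+1)\sqrt{Q_l}},\qquad |z_l-z_l'|\le\frac{p}{(m+1)(l+1)} .
\]
For $l=m+h$ with $h\ge0$, define
\begin{equation}\label{eq:kappa}
w_l=\frac{4p}{h+2p},\qquad\kappa_l=\frac{w_l+w_l^p}{m+1}.
\end{equation}
If $h\ge p$, then $p/\sqrt{Q_l}\le p/h\le w_l$. If $1\le h<p$, then $p/\sqrt{Q_l}\le\sqrt p\le(4/3)^p\le w_l^p$. Moreover $h+2p\le2(l+1)$, so $p/(l+1)\le w_l$. Hence Lemma \ref{lem:compare} applies with this $\kappa$.

\medskip\noindent\textbf{Step 3: the logarithmic bound.}
Let $r\in\{1,p\}$, $l>m$ and $x=l-|k|$. Then $|\log(w_l^r/w_{l-1}^r)|\le r/(x+p)<1$. Using $\sinh y\le y/(1-y)$ on $[0,1)$ and \eqref{eq:b}, we get
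\[
b_l\sinh|\log(w^r_l/w^r_{l-1})|\le\frac{x}{m+1}\cdot\frac{r}{x+p-r}\le\frac r{m+1}.
\]
So Lemma \ref{lem:weight} applies to $w^r$ with $\lambda=2r/(m+1)$.

Choose $t_0$ with $\int_0^{t_0}|u|=\cA/2$, and set $Y=w_je^{\cA/(m+1)}$. Then
\[
\frac1{m+1}\int_0^{t_0}|u|\,\|w^r\psi\|\,dt\le\frac{w_j^r}{m+1}\int_0^{\cA/2}e^{2r\sigma/(m+1)}d\sigma\le\frac{Y^r}{2}.
\]
The same bound holds for $\chi$ on $[t_0,T]$, because $w_{j+1}\le w_j$. Thus \eqref{eq:test} gives $1/9\le Y+Y^p$, which forces $Y\ge1/18$. Therefore
\[
\cA\ge(m+1)\log\frac{n+2p}{72p}\ge\Gamma-(m+1)\log72\ge\Gamma-5(m+1).
\]
This proves (i). \qed

\begin{remark}
For $j>m$ the proof involves only two other sectors $s_1,s_2$. The bound therefore holds for every control that steers $(D_j^s+D_j^{s_1}+D_j^{s_2})/\sqrt3$ to within $1/6$ of $(D_{j+1}^s+D_j^{s_1}+D_j^{s_2})/\sqrt3$. This is one of the transfers provided by \cite[Theorem 1(ii)]{CP}. The sector of Step 2 has $k'\ne k$, so we do not claim the logarithmic bound when only one value of $k$ is populated.
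\end{remark}

\subsection{Proof of Proposition \ref{prop:narrow}}
Here $p=1$, and \eqref{eq:kappa} reads $\kappa_l=8/((m+1)(l-m+2))$. Splitting $\psi$ at level $m+h$ gives $\|\kappa\psi\|\le8(\nu+1/h)/(m+1)$. We conclude by \eqref{eq:test} with $t_0=T$. \qed

\section{Construction of the control laws}\label{sec:upper}
We approximate $G$ by $V^{-1}G^0V$. The gate $G^0$ rotates the two lowest levels of the target sector and is close to the identity on all other sectors. The gate $V$ carries the levels $j,j+1$ of the target to these two levels. Its action on the other sectors is cancelled by $V^{-1}$.

\subsection{Gates}
For real $f\in L^1(0,2\pi)$, let $B[f]=\int_0^{2\pi}f(t)B(t)\,dt$. A \emph{gate} is a finite product $\prod_ie^{\ii B[f_i]}$, given with its factorization. Its \emph{area} is $\sum_i\|f_i\|_{L^1}$. Two kinds of factors will be used most.
\begin{itemize}
\item For $f=\frac\theta\pi\cos(lt-\phi)$ with an integer $l\ge1$, we get a \emph{pulse} of frequency $l$ and strength $\theta$. On a sector with $m'<l$ it acts on $\spn(e_{l-1},e_l)$ as $\exp(\ii\theta b_l'(\cos\phi\,\sigma_x+\sin\phi\,\sigma_y))$ and fixes the other levels. On a sector with $m'\ge l$ it is the identity. Here $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices.
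\item For $f=\theta/(2\pi)$ we get $e^{\ii\theta Z}$, where $Z$ is the diagonal part of $B$.
\end{itemize}
A product of such factors is an \emph{elementary} gate, and its \emph{length} is $\ell=\sum_i(1+|\theta_i|)$. Its area is at most $2\ell$. Inversion preserves both area and length.

\begin{lemma}\label{lem:avg}
Every gate $V$ is an operator-norm limit of propagators $W(T)$ whose controls have the same area as $V$. If $V$ is elementary and $0<U\le1$, there is a control with $|u|\le U$, $T\le2\pi\ell(V)/U$ and $\|W(T)-V\|\le4U\ell(V)$.
\end{lemma}
\begin{proof}
Extend $f$ periodically and take $u=f/N$ on $[0,2\pi N]$. By two iterations of Duhamel's formula, both $W(2\pi)$ and $e^{\ii B[f]/N}$ are within $\|f\|_{L^1}^2/(2N^2)$ of $I+\ii B[f]/N$. By periodicity $W(2\pi N)=W(2\pi)^N$, so
\[
\|W(2\pi N)-e^{\ii B[f]}\|\le\|f\|_{L^1}^2/N .
\]
Concatenating such controls multiplies their propagators, which proves the first claim. For the second, use $N_i=\max\{1,\lceil|\theta_i|/U\rceil\}$ and $\|f_i\|_{L^\infty}\le|\theta_i|/\pi$.
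\end{proof}

Let $E[h_1,h_2]=\spn\{e_{m+h}:h_1\le h\le h_2\}\subset\cH_s$, and let $\log_+=\max\{\log,0\}$.

\begin{lemma}\label{lem:givens}
Let $0\le h_1\le h_2-2$ be integers. Any orthonormal pair in $E[h_1,h_2]$ can be sent to any other by a product of pulses with frequencies $m+h_1<l\le m+h_2$. Each frequency $l$ is used at most $12$ times, with $|\theta|\le\pi/b_l$. The total length is at most
\begin{equation}\label{eq:givens}
C\Big(h_2+m+m\log_+\frac{h_2}{\max\{h_1,p\}}\Big).
\end{equation}
\end{lemma}
\begin{proof}
By Euler's decomposition, three such pulses realize any element of ${\rm SU}(2)$ on $\spn(e_{l-1},e_l)$. This group is transitive on the spheres of $\mathbf C^2$. Hence one downward sweep sends the first vector to $e_{m+h_1}$. A second sweep, stopping one level higher, sends the second vector to $e_{m+h_1+1}$. Compose this with the inverse of the same construction for the other pair.

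The length is at most $C\sum1/b_l$. By \eqref{eq:b}, $1/b_{m+h}\le2+2m/\sqrt{h\max\{h,p\}}$. Summing, with $\sum_{h\le p}(hp)^{-1/2}\le2$, gives \eqref{eq:givens}.
\end{proof}

We need the following known result.

\begin{theorem}[\cite{LYC}; {\cite[Theorems 3 and 5]{GSLW}}]\label{thm:qsp}
Let $d$ be even, and let $q$ be a real even polynomial of degree at most $d$ with $|q|\le1$ on $[-1,1]$. There are real numbers $\phi_0,\dots,\phi_d$ such that, for all $\vartheta\in[0,\pi]$, the matrix
$e^{\ii\phi_0\sigma_z}\prod_{i=1}^d(e^{\ii\vartheta\sigma_x}e^{\ii\phi_i\sigma_z})$
has trace $2q(\cos\vartheta)$.
\end{theorem}

\begin{lemma}\label{lem:composite}
Let $l\ge1$ and $\gamma,\eta\in(0,1]$. There is a product of pulses of frequency $l$, of length at most $C/(\gamma\eta)$, whose block $M(b')\in{\rm SU}(2)$, as a function of the coupling $b'\in[0,1]$, has either one of the following properties, as we choose.
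\begin{itemize}
\item[(a)] $\|M(b')+I\|\le\eta$ whenever $b'\ge\gamma$.
\item[(b)] For a given $b\in[\gamma,1]$, $M(b)=-I$, and $\|M(b')-I\|\le\eta$ whenever $|b'-b|\ge\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N=\lceil12/(\gamma\eta)\rceil$ and $K(\vartheta)=\big(\frac{\sin N\vartheta}{N\sin\vartheta}\big)^2$. This is an even, $\pi$-periodic trigonometric polynomial of degree less than $2N$, with $0\le K\le1$ and $K(0)=1$. For $\gamma/2\le|\vartheta|\le2$ we have $|\sin\vartheta|\ge\gamma/4$, hence $K(\vartheta)\le\eta^2/9$.

In case (a), take $\theta=1$ and $q(\cos\vartheta)=2K(\vartheta)-1$. In case (b), since $Nb\ge12$, we can take $\theta\in[1/2,1]$ with $N\theta b\in\pi\mathbf Z$. We then set
\[
q(\cos\vartheta)=2\big(1-K(\vartheta-\theta b)\big)\big(1-K(\vartheta+\theta b)\big)-1 .
\]
In both cases Theorem \ref{thm:qsp} applies with $d=4N$, and $q(1)=1$. Evaluating at $\vartheta=0$ shows that $e^{\ii(\phi_0+\dots+\phi_d)\sigma_z}=I$. The matrix of the theorem is therefore a product of $d$ conjugates of $e^{\ii\vartheta\sigma_x}$ by diagonal unitaries. With $\vartheta=\theta b'$, these are pulses of strength $\theta$. The estimates follow from the bound on $K$ and the identity $\|M\mp I\|^2=2\mp\operatorname{tr}M$ on ${\rm SU}(2)$.
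\end{proof}

\subsection{A selective rotation at the bottom of the ladder}

\begin{proposition}\label{prop:bottom}
For $\epsilon\in(0,1/3]$ there is an elementary gate $G^0$ of length at most $C(m+1)\log^2(1/\epsilon)$ with the following properties. The block $G^0_s$ sends $e_m$ to $e_{m+1}$ and $e_{m+1}$ to $-e_m$, and it fixes the other levels. For every $s'\in\cN\setminus\{s\}$, $\|G^0_{s'}-I\|\le\epsilon$.
\end{proposition}

Let $E=E[0,2p+1]$. By Lemma \ref{lem:givens}, orthonormal pairs in $E$ can be moved at length $C(m+1)$. For a two-dimensional subspace $\Pi\subset E$, let $R_\Pi$ be the operator on $\cH_s$ equal to $-1$ on $\Pi$ and to $1$ on $\Pi^\perp$.

\begin{definition}
A \emph{filter} is an elementary gate $F$ such that $F_s=R_\Pi$ for some two-dimensional $\Pi\subset E$. Its \emph{error} on $S\subset\cN\setminus\{s\}$ is $\sup_{s'\in S}\|F_{s'}-I\|$.
\end{definition}

Write $\{F,F'\}=FF'F^{-1}F'^{-1}$. Given orthonormal $v_0,v_1,v_2\in E$, set
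\[
\Pi_\alpha=\spn(v_0,\ \cos\alpha\,v_1+\sin\alpha\,v_2).
\]
The product of two plane reflections is a rotation by twice the angle between them. Hence
\begin{equation}\label{eq:rot}
\{R_{\Pi_\alpha},R_{\Pi_0}\}\ \text{ rotates }(v_1,v_2)\text{ by the angle }4\alpha\text{ and fixes }\spn(v_1,v_2)^\perp .
\end{equation}
For $\alpha=\pi/4$ this operator is $R_{\spn(v_1,v_2)}$.

\begin{lemma}\label{lem:and}
Let $F,F'$ be filters, and let $\alpha,v_0,v_1,v_2$ be as above. There is an elementary gate $F''$ that acts on $\cH_s$ as \eqref{eq:rot} and satisfies, for all $s'$,
\[
\ell(F'')\le2\ell(F)+2\ell(F')+C(m+1),\qquad
\|F''_{s'}-I\|\le2\|F_{s'}-I\|\,\|F'_{s'}-I\| .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:givens}, we can conjugate $F$ and $F'$ so that their planes become $\Pi_\alpha$ and $\Pi_0$. This does not change their distances to $I$ in any sector. Let $F''$ be the commutator of the conjugated gates. For unitary operators, $\|\{F,F'\}-I\|=\|[F-I,F'-I]\|$, which gives the estimate.
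\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bottom}]
Let $\rho\in(0,1/2)$ be an absolute constant, fixed in Step 3. Split $\cN\setminus\{s\}$ into
\begin{gather*}
S_1=\{m'\ne m\},\qquad S_2=\{m'=m,\ |k'^2-k^2|>\rho^2m\},\\
S_3=\{m'=m,\ k'\ne k,\ |k'^2-k^2|\le\rho^2m\}.
\end{gather*}
For each $S_i$ we build a filter of length at most $C(m+1)$ with error at most $1/64$ on $S_i$.

Let $X$ be the pulse of frequency $m+1$, strength $\pi/(2b_{m+1})$ and phase $0$. By \eqref{eq:b}, $X^2$ is a filter of length at most $C(m+1)$. It serves whenever $S_i$ is empty. It also serves for $S_1$ when $m=0$, in which case $S_2=S_3=\emptyset$. So we assume $m\ge1$ in Steps 1--3.

\medskip\noindent\textbf{Step 1: the set $S_1$.}
Apply Lemma \ref{lem:composite}(a) with $l=m$, $\gamma=1/(2m)$ and $\eta=1/128$. Call the resulting gate $M$, and set $F=MXM^{-1}X$. If $m'\ge m$, then $M_{s'}=I$. Hence $F_s=X_s^2$, and $F_{s'}=I$ for $m'>m$.

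If $m'<m$, then \eqref{eq:b} applied to $s'$ gives $b_m'\ge\gamma$. So $M_{s'}$ is within $\eta$ of the operator $J$ that changes the signs of $e_{m-1}$ and $e_m$. Since $JX_{s'}J=X_{s'}^{-1}$, we obtain $\|F_{s'}-I\|\le2\eta$.

\medskip\noindent\textbf{Step 2: the set $S_2$.}
Take $l=m+p\le3m$, and put $x=l^2-k^2$ and $d=\rho^2m$. Since $l-|k|=2p-1$, we have $x+d\le2p(l+m)=2(l^2-m^2)$. If $x'\ge0$ and $|x'-x|\ge d$, then $|\sqrt{x'}-\sqrt x|\ge d/(2\sqrt{x+d})$. Thus \eqref{eq:samem} gives, for $s'\in S_2$,
\[
|b_l-b_l'|\ge\frac{d}{4\sqrt2\,l^2}\ge\gamma:=\frac{\rho^2}{54m}.
\]
Also $b_l\ge1/(2l)\ge\gamma$. Lemma \ref{lem:composite}(b), with $b=b_l$ and $\eta=1/64$, provides the filter.

\medskip\noindent\textbf{Step 3: the set $S_3$.}
These sectors have almost the same couplings as $s$, so we separate them through $Z$. Identify each of them with $\cH_s$. We claim that there are a unit vector $v_1\in E[2,2p+1]$ and a number $0<\theta\le Cm/\rho$ such that, for all $s'\in S_3$ and $l>m$,
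\begin{equation}\label{eq:claim}
\Big|\frac{b_l'}{b_l}-1\Big|\le\frac{2\rho^2}m,\qquad
|\langle v_1,\Omega v_1\rangle|\le C\rho,\qquad\text{where }\Omega=e^{\ii\theta(Z_{s'}-Z_s)} .
\end{equation}
We have $\Omega e_l=e^{\ii\omega_l}e_l$, with
\[
\omega_l=\frac{\theta(k'-k)m}{l(l+1)},\qquad
\omega_l-\omega_{l+1}=\frac{2\theta(k'-k)m}{l(l+1)(l+2)} .
\]

Suppose first that $|k|\ge\rho m$. If $|k'|\ne|k|$, then $|k'^2-k^2|\ge|k|>\rho^2m$. Hence $S_3=\{(-k,m)\}$ and $b_l'=b_l$. Take
\[
v_1=\frac{e_{m+2}+e_{m+3}}{\sqrt2},\qquad\theta=\frac{\pi(m+2)(m+3)(m+4)}{4|k|m}.
\]
Then $|\omega_{m+2}-\omega_{m+3}|=\pi$, so $\langle v_1,\Omega v_1\rangle=0$.

Suppose now that $|k|<\rho m$. Then $|b_l'/b_l-1|\le|k'^2-k^2|/(l^2-k^2)\le2\rho^2/m$. Moreover $k'^2\le2\rho^2m^2$, so $1\le|k'-k|\le3\rho m$. Take
\[
v_1=\frac1{\sqrt m}\sum_{l=m+2}^{2m+1}e_l,\qquad\theta=\frac m{3\rho}.
\]
This vector lies in $E[2,2p+1]$ because $p>m/2$. On its support $m^3\le l(l+1)(l+2)\le60m^3$. So the increments $\omega_l-\omega_{l+1}$ are monotone, have constant sign, and have modulus in $[1/(90\rho m),2]$. The Kusmin--Landau inequality \cite{Mo} states that $|\sum e^{\ii\omega_l}|\le\cot(\lambda/4)$ when the increments are monotone and lie in $[\lambda,2\pi-\lambda]$, with $\lambda>0$. It gives $|\langle v_1,\Omega v_1\rangle|\le360\rho$, and \eqref{eq:claim} is proved.

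Take $v_0=e_m$ and $v_2=e_{m+1}$. Conjugating $X^2$ by gates from Lemma \ref{lem:givens}, we obtain filters $F^1,F^2$ with
\[
F^1_s=R_{\Pi_0},\qquad F^2_s=e^{-\ii\theta Z_s}R_{\Pi_{\pi/4}}e^{\ii\theta Z_s}.
\]
Each is a product of at most $Cm$ pulses, with frequencies $l>m$ and strengths of modulus at most $\pi/b_l$. By the first bound in \eqref{eq:claim}, $\|F^i_{s'}-F^i_s\|\le C\rho^2$ for $s'\in S_3$. By \eqref{eq:rot},
\[
F=\{e^{\ii\theta Z}F^2e^{-\ii\theta Z},F^1\}
\]
is a filter, and its length is at most $Cm/\rho$. For $s'\in S_3$, the block $F_{s'}$ is within $C\rho^2$ of $\{\Omega R_{\Pi_{\pi/4}}\Omega^{-1},R_{\Pi_0}\}$.

Let $\pi_v$ be the orthogonal projection on a unit vector $v$, and let $y=\Omega(v_1+v_2)/\sqrt2$. Since $\Omega$ is diagonal, the two operators in the last commutator are $I-2\pi_{v_0}-2\pi_y$ and $I-2\pi_{v_0}-2\pi_{v_1}$, and $y\perp v_0$. Therefore
\[
\|F_{s'}-I\|\le C\rho^2+4\|[\pi_y,\pi_{v_1}]\|\le C\rho^2+8|\langle v_1,\Omega v_1\rangle|\le C\rho .
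\]
The last constant does not depend on $\rho$. We fix $\rho$ so that this error is at most $1/64$.

\medskip\noindent\textbf{Step 4: all sectors together.}
Errors never exceed $2$. Two applications of Lemma \ref{lem:and} with $\alpha=\pi/4$ thus merge the three filters into one, of length at most $C(m+1)$ and with error $\eta_0\le1/4$ on $\cN\setminus\{s\}$.

Now combine this filter with itself, and repeat $i$ times. The errors satisfy $2\eta_{i+1}\le(2\eta_i)^2$, so $2\eta_i\le2^{-2^i}$. The length is at most $C4^i(m+1)$. Stop at the first $i$ with $2^{-2^i}\le\epsilon$, for which $4^i\le C\log^2(1/\epsilon)$. One more application of Lemma \ref{lem:and}, with $\alpha=\pi/8$ and $(v_0,v_1,v_2)=(e_{m+2},e_m,e_{m+1})$, gives $G^0$.
\end{proof}

\subsection{Transport along the ladder}
Lemma \ref{lem:givens} already moves the levels $j,j+1$ to the bottom with area $O(\Lambda)$. To obtain the exact constant in front of $\Gamma$, we move smooth wave packets instead.

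\begin{proposition}\label{prop:transport}
There is an absolute constant $\eta_*\in(0,1/4]$ such that, for $0<\eta\le\eta_*$, some gate $V$ of area at most $\Gamma/2+C(j+1)\log(1/\eta)$ satisfies $\|V_se_{j+i}-e_{m+i}\|\le C\eta$ for $i=0,1$.
\end{proposition}
\begin{proof}
Set $\lambda_0=\min\{n,\eta m\}$ and $\lambda_1=p/\eta$. We shall use the inequality $m\log_+(x/m)\le x$.

Suppose that $\lambda_0\le\lambda_1$, and apply Lemma \ref{lem:givens} on $E[0,n+2]$. Either $n\le p/\eta$ or $p\ge\eta^2m$. In both cases \eqref{eq:givens} is at most $C(j+1)\log(1/\eta)$, and we are done. From now on $\lambda_0>\lambda_1$. In particular $4p\le\lambda_1<\lambda_0\le m/4$.

\medskip\noindent\textbf{Step 1: a discrete dilation.}
Let $\tau=\pi/(2m)$ and $L=\frac\ii2(B_s(\tau)-B_s(-\tau))$. This operator is skew-adjoint. Indexing components by $h=l-m$, it reads
\[
(L\psi)_h=d(h+1)\psi_{h+1}-d(h)\psi_{h-1},\qquad d(h)=b_{m+h}\cos\frac{\pi h}{2m}.
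\]
By \eqref{eq:coeff}, $m\,d(h)=\sqrt{h(h+p-1)}\;r(h)$, where
\[
r(h)=\frac{m\sqrt{(2m+h-p+1)(2m+h)}}{(m+h)\sqrt{4(m+h)^2-1}}\cos\frac{\pi h}{2m}.
\]
For real $h\in[p,m]$ we have $r(h)=1+O(h/m)$ and $r'(h)=O(1/m)$. On the same interval, $\sqrt{h(h+p-1)}$ equals $h(1+O(p/h))$ and has derivative $1+O(p/h)$.

Let $\lambda\in[\lambda_1,\lambda_0]$ and $\zeta=p/\lambda+\lambda/m$. The interval $[\lambda-1,2\lambda+2]$ is contained in $[p,m]$, and on it
\begin{equation}\label{eq:d}
m\,d(h)=h(1+O(\zeta)),\qquad m\,d'(h)=1+O(\zeta).
\end{equation}

Fix once and for all real functions $\varphi_0,\varphi_1\in C_c^\infty(1,2)$ with disjoint supports and unit $L^2$ norms. Set
\[
\xi_i^\lambda=\lambda^{-1/2}\sum_h\varphi_i(h/\lambda)\,e_{m+h}.
\]
These two vectors are orthogonal, and their norms are $1+O(1/\lambda)=1+O(\eta)$. They are nonzero if $\eta_*$ is small enough. Write
\[
(L\xi)_h=d(h)(\xi_{h+1}-\xi_{h-1})+(d(h+1)-d(h))\xi_{h+1}.
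\]
With $x=h/\lambda$, Taylor's formula, \eqref{eq:d} and $1/\lambda\le\zeta$ give
\[
m(L\xi_i^\lambda)_h=\lambda^{-1/2}\big(2x\varphi_i'(x)+\varphi_i(x)+O(\zeta)\big).
\]
The error term occurs for only $O(\lambda)$ values of $h$. If $\lambda(t)=\lambda_0e^{-2t/m}$, the main term is exactly $m\,\partial_t(\xi_i^{\lambda(t)})_h$. Hence $\|(\partial_t-L)\xi_i^{\lambda(t)}\|\le C\zeta/m$ up to
\[
t_1=\frac m2\log\frac{\lambda_0}{\lambda_1}\le\frac\Gamma2 .
\]
By Duhamel's formula,
\begin{equation}\label{eq:dil}
\|e^{t_1L}\xi_i^{\lambda_0}-\xi_i^{\lambda_1}\|\le C\int_{\lambda_1}^{\lambda_0}\Big(\frac p\lambda+\frac\lambda m\Big)\frac{d\lambda}\lambda\le C\Big(\frac p{\lambda_1}+\frac{\lambda_0}m\Big)\le C\eta .
\end{equation}

Let $f$ consist of two narrow rectangular bumps, with integrals $1/2$ and $-1/2$, centred at $\tau$ and $2\pi-\tau$. As their widths tend to zero, $\ii B_s[f]$ stays bounded and tends strongly to $L$. For narrow enough bumps, \eqref{eq:dil} therefore also holds with $e^{t_1L}$ replaced by the gate $e^{\ii B[t_1f]}$, whose area is $t_1$.

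\medskip\noindent\textbf{Step 2: the two ends.}
By Lemma \ref{lem:givens} on $E[\lfloor\lambda_0\rfloor,2n]$, we send $(e_j,e_{j+1})$ to the normalization of $(\xi_0^{\lambda_0},\xi_1^{\lambda_0})$. The length is at most $C(j+m\log(4n/\lambda_0))$, where $n/\lambda_0=\max\{1,n/(\eta m)\}$.

By the same lemma on $E[0,\lceil2\lambda_1\rceil]$, we send the normalization of $(\xi_0^{\lambda_1},\xi_1^{\lambda_1})$ to $(e_m,e_{m+1})$. Since $\lambda_1\le n$, the length is at most $C(j+m\log(3/\eta))$.

Both lengths are at most $C(j+1)\log(1/\eta)$. We obtain $V$ by placing the gate of Step 1 between these two gates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Take $G^0$ from Proposition \ref{prop:bottom} with accuracy $\epsilon/2$, and $V$ from Proposition \ref{prop:transport} with $\eta=c\epsilon$. The gate $\widetilde G=V^{-1}G^0V$ has area at most $\Gamma+C(j+1)\log^2(1/\epsilon)$.

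For $s'\ne s$ we have $\|\widetilde G_{s'}-I\|=\|G^0_{s'}-I\|\le\epsilon/2$. On $\cH_s$, the gate $\widetilde G$ rotates the pair $(V_s^{-1}e_m,V_s^{-1}e_{m+1})$ by $\pi/2$ and fixes its orthogonal complement. This pair is within $C\eta$ of $(e_j,e_{j+1})$. Thus $\|\widetilde G_s-G_s\|\le C\eta\le\epsilon/2$ if $c$ is small enough. Lemma \ref{lem:avg} provides a control of the same area with $\|W(T)-\widetilde G\|\le\epsilon/2$, which proves (ii).

Since $\epsilon\le1/3$, this control is $(j,s)$-selective. The last sentence of the theorem follows from (i) and from (ii) with $\epsilon=1/3$. \qed

\subsection{Proof of Corollary \ref{cor:worst}}
For fixed $m$, each value of $p$ corresponds to at most two values of $k$. Hence
\[
\sum_{|k|\le m}\Gamma(j,(k,m))\le2m\sum_{p=1}^{m+1}\log\frac{j-m+p}p=2m\log\binom{j+1}{m+1}\le2m(j+1)\log2 .
\]
The mean of $\Gamma$ is thus at most $j\log2$, and Theorem \ref{thm:main} gives the first claim.

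For fixed $m$, $\Gamma$ is largest at $p=1$, so $\max_s\Gamma=\max_{0\le n\le j}(j-n)\log(n+1)$. Let $j$ be large. The choice $n=\lfloor j/\log j\rfloor$ gives at least $j\log(j/\log j)-j$. For the upper bound write $n+1=xj/\log j$. If $x\le1$, the value is at most $j\log(j/\log j)$. If $x>1$, then $n\log(n+1)\ge xj/4$, and the value is at most
\[
j\log(j/\log j)+j(\log x-x/4)\le j\log(j/\log j)+j .
\]
We conclude by Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:time}}
The lower bound follows from $\delta UT\ge\cA(u)\ge c\Lambda$.

For the upper bound, take $G^0$ with accuracy $1/6$. Let $V$ be given by Lemma \ref{lem:givens} on $E[0,n+2]$, with $V_se_{j+i}=e_{m+i}$ for $i=0,1$. Then $V^{-1}G^0V$ is elementary and within $1/6$ of $G$. Its length $\ell$ is at most $C\Lambda$, because $n+2\le2(n+p)$. In normalized units the amplitude bound is $U'=\delta U/(2A)$, and the hypothesis ensures that $4U'\ell\le1/6$. Lemma \ref{lem:avg} gives a selective control of normalized duration at most $2\pi\ell/U'$. In the original units this is $T\le2\pi\ell/(\delta U)$. \qed

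\section{Conclusion}
The least area needed to excite a single sector of the symmetric rotor is $\Gamma+O(j+1)$. This limits every improvement of the method of \cite{CP}, including every choice of the static shift, and the limit is reached by controls that pass through the bottom of the ladder. We have not determined the minimal time for a fixed amplitude as $j\to\infty$, where Proposition \ref{prop:time} gives only the lower bound. The optimal dependence on $\epsilon$ and the cost of exciting an arbitrary set of sectors also remain open.

\end{document}
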